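\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\def\ba{\mathbf a}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\bz{\mathbf z}\def\bB{\mathbf B}\def\bH{\mathbf H}
\def\bJ{\mathbf J}\def\bQ{\mathbf Q}\def\bU{\mathbf U}\def\bS{\boldsymbol\Sigma}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cG{\mathcal G}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cS{\mathcal S}\def\cZ{\mathcal Z}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\R{\mathbb R}
\def\Var{\operatorname{Var}}\def\sd{\operatorname{sd}}
\def\tr{\operatorname{tr}}\def\avg{\operatorname{avg}}
\def\OPT{\mathrm{OPT}}\def\Risk{\mathrm{Risk}}\def\Err{\mathrm{Err}}

\title{A Constant-Factor Approximation for Wasserstein Robust Multiclass Classification with Outliers in Predictors and Labels}
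\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for $K$-class classification when an adversary may replace a fraction $\eta$ of the training points, predictors and labels alike. Suppose the predictors are log-concave, either overall or within each class. Then the worst-case misclassification probability of our classifier over a Wasserstein ball is at most $C(\OPT+\eta)+\delta$, where $\OPT$ is that of the best linear classifier and $\delta$ is any prescribed accuracy. The constant $C$ does not depend on the number of classes, the dimension, the radius or the transport norm. Even at radius zero and with uncorrupted predictors, the best previous polynomial-time bound was $\tilde O(K\cdot\OPT)+\delta$. For general $K$, a constant factor was known only for Gaussian predictors and in time exponential in $K$.
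\end{abstract}

\section{Introduction}

We study multiclass classification from contaminated data, with performance measured in the worst case over a Wasserstein ball. Chen and Paschalidis \cite{CP} proposed {\em Distributionally Robust Optimization (DRO)} as a way to protect multiclass logistic regression from outliers in both predictors and labels. They relaxed the resulting problem to a log-loss with a matrix norm penalty. Their guarantees concern uncontaminated samples, so the motivating question remains: can an efficient method tolerate such outliers, at a price that does not grow with the number of classes $K$? Outlier-robust forms of Wasserstein DRO have since been developed \cite{NGS}, but their risk bounds rely on regularity of the loss that the misclassification loss lacks.

For two classes, error proportional to the contamination is attainable in polynomial time. This is known for halfspaces through the origin under isotropic log-concave predictors \cite{ABL}, and for all halfspaces under Gaussian predictors \cite{DKS}. For many classes, most results allow only the labels to be wrong. Write $\OPT$ for the error of the best linear classifier. Under Gaussian predictors, \cite{DIKZ} attains $O(\OPT)+\delta$ in time exponential in $\mathrm{poly}(K/\delta)$. The polynomial-time learners of \cite{DIM} attain $O(\OPT)+\delta$ for $K=3$ and lose powers of $K$ in general. The closest work is \cite{DKM}, which reduces to binary problems. Under log-concave predictors it attains $\tilde O(K\cdot\OPT)+\delta$ in polynomial time and $O(K\cdot\OPT)+\delta$ in quasi-polynomial time. Corrupted predictors are treated in \cite{AZ}, under margin and concentration conditions.

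In this paper we remove the dependence on $K$ from the error altogether. We do so while allowing corrupted predictors and a Wasserstein shift at test time. No condition is placed on the margins, the class proportions, the coefficients or the covariance. To our knowledge, this is the first constant-factor guarantee in time polynomial in $K$, even for Gaussian predictors with only label noise.

The multiclass problem does not decompose into binary ones without loss. If the pairs of classes are treated separately, one outlier can do damage $K-1$ times. Deleting suspect points for good prevents this, but it also deletes valid points and can destroy the distributional structure needed later. We therefore delete only {\em halfspaces}, one class at a time, which preserves log-concavity. Our main lemma shows that, as long as two classes overlap, one can list at most four halfspaces, one of which is contaminated to a constant degree. Deleting a suitably random one charges each outlier only a constant number of times.

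Section \ref{s2} formulates the problem and the algorithm, Section \ref{s3} states the guarantees, and Section \ref{s4} concludes. The proofs are in the Supplementary.

\paragraph{Notational convention.} Vectors and matrices are bold, sets are calligraphic, and a prime denotes transposition. We fix $r,s\in[1,\infty]$ with $1/r+1/s=1$, and $\|\cdot\|_F$ is the Frobenius norm. For a distribution $\pi$ on $\R^p$ and a function $g$, we write $\|g\|_\pi\triangleq(\E_\pi g^2)^{1/2}$, and $\sd_\pi g$ is the standard deviation. We put $\bar\bx\triangleq(1,\bx)$ and $\bS_\pi\triangleq\E_\pi\bar\bx\bar\bx'$. The letters $c,C$ denote positive universal constants that may change from line to line. The whole space and the empty set count as halfspaces.

\section{Formulations}\label{s2}

\subsection{Multiclass Classification with Outliers}

Let $\PP$ be the unknown law of $(\bx,y)\in\R^p\times\{1,\dots,K\}$, where $K\ge2$. Following \cite{CP}, let $W_1$ be the order-1 Wasserstein distance for the cost
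\[
\|\bx_1-\bx_2\|_r+M\,\mathbf 1\{y_1\ne y_2\},\qquad M\in(0,\infty].
\]
For a classifier $f$ and $\epsilon,t\ge0$, define
\begin{align*}
\Risk_\epsilon(f)&\triangleq\sup_{\mathbb Q:\ W_1(\mathbb Q,\PP)\le\epsilon}\mathbb Q\big(f(\bx)\ne y\big),\\
\Err_t(f)&\triangleq\PP\big(f(\bx+\bv)\ne y\text{ for some }\|\bv\|_r\le t\big).
\end{align*}
The second quantity is a population counterpart of the minimal perturbation distance used in \cite{CP}. Both equal the ordinary error when $\epsilon=t=0$.

A {\em linear classifier} has the form $f(\bx)=\arg\max_k(\bw_k'\bx+b_k)$, with ties going to the smallest index. Every multiclass logistic model predicts in this way. Let $\OPT_\epsilon$ be the infimum of $\Risk_\epsilon$ over linear classifiers.

\begin{defi}[Corrupted sample \cite{BEK}]
Draw $(\bx_n,y_n)$, $n=1,\dots,N$, independently from $\PP$. An adversary inspects them and replaces at most $\eta N$ by arbitrary pairs. The result $(\tilde\bx_n,\tilde y_n)$, $n=1,\dots,N$, is an $\eta$-corrupted sample.
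\end{defi}

Regularization alone cannot handle such samples. Take $p=1$, $K=2$, a standard normal $x$, and $y=1$ exactly when $x>0$. The log-loss of \cite{CP} is a convex function of $w_1-w_2$. One point with label 1 and a sufficiently negative predictor makes its derivative at zero positive. With any norm penalty, every solution then has $w_1\le w_2$ and error at least $1/2$, although $\OPT_0=0$.

\subsection{A Pairwise Perspective}

Given an accuracy $\delta\in(0,1)$, we use the parameters
\[
\tau\triangleq c_0\delta/K,\qquad R_1\triangleq C_0\,p\,\tau^{-5/2},
\]
and two more universal constants $L,R_0$. All four constants are fixed in the Supplementary.

Let $\cS_k(\cA)\triangleq\{n:\tilde y_n=k,\ \tilde\bx_n\in\cA\}$. The algorithm maintains a convex set $\cP_k$ for each class, and $\cS_k\triangleq\cS_k(\cP_k)$ indexes the surviving points. Their reduced convex hull \cite{BB} is
\[
\cZ_k\triangleq\Big\{\frac1{\tau|\cS_k|}\sum_{n\in\cS_k}\lambda_n\tilde\bx_n:\ 0\le\lambda_n\le1,\ \sum_{n\in\cS_k}\lambda_n=\tau|\cS_k|\Big\}.
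\]
Classes $i\neq j$ are {\em in conflict} if the $\ell_r$ distance between $\cZ_i$ and $\cZ_j$ is at most $2t$. A conflict is always witnessed by a halfspace in each class.

\begin{lem}\label{caps}
If $i$ and $j$ are in conflict, a linear program yields weights $\lambda_n\in[0,1]$ and affine functions $\ell_i,\ell_j$, each nonconstant or identically $1$, such that for $k=i,j$:
\begin{enumerate}
\item[(i)] $\sum_{n\in\cS_k}\lambda_n\ge\tau|\cS_k|$;
\item[(ii)] for $n\in\cS_k$, $\lambda_n=1$ if $\ell_k(\tilde\bx_n)>0$, and $\lambda_n=0$ if $\ell_k(\tilde\bx_n)<0$;
\item[(iii)] the $\lambda$-weighted means $\ba_k$ of the two classes satisfy $\|\ba_i-\ba_j\|_r\le2t$.
\end{enumerate}
\end{lem}

\subsection{Robust Moments}

We will compare $\ba_k$ with a robust estimate of the same mean. The following routine is a version of the filter of \cite{DKKLMS}. The use of Poincar\'e-type inequalities for such estimates goes back to \cite{KSS}.

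\medskip\noindent\textbf{Filter$(\cS)$.} Start with weights $\omega_n=1$, $n\in\cS$, and repeat the following steps.
\begin{enumerate}
\item Let $\pi$ be the distribution on the points $\tilde\bx_n$ proportional to $\omega$. If $\omega=0$ or $\bS_\pi$ is singular, report failure.
\item Among the functions $q(\bx)=\bar\bx'\bU\bar\bx$ with $\bU$ symmetric and $\|\bS_\pi^{1/2}\bU\bS_\pi^{1/2}\|_F=1$, maximize $\Var_\pi q$. This is an eigenvalue problem. If the maximum is at most $400$, return $\pi$.
\item Put $\rho_n=(q(\tilde\bx_n)-\E_\pi q)^2$ and multiply each $\omega_n$ by $1-\rho_n/\max_{m:\omega_m>0}\rho_m$.
\end{enumerate}
Each pass sets a weight to zero, so there are at most $|\cS|$ updates.

\subsection{The Cutting Algorithm}

A class is {\em retired}, by setting $\cP_k=\emptyset$, as soon as $|\cS_k|<\tau N$. The other classes are {\em active}.

\medskip\noindent\textbf{Cut$(t)$.}
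\begin{enumerate}
\item Set $\cP_k=\R^p$. Run Filter$(\cS_k)$ for each active class, and retire the class if it fails. Otherwise let $1,e_1,\dots,e_p$ be a basis of the affine functions that is orthonormal under the returned distribution, and set $\cP_k=\{\max_m|e_m|\le\sqrt{2p/\tau}\}$.

\item While two active classes $i,j$ are in conflict, apply Lemma \ref{caps} and build a new list by doing the following for $k=i,j$.
\begin{enumerate}
\item List $(k,\cA_k)$, where $\cA_k=\cP_k\cap\{\ell_k\ge0\}$.
\item Run Filter$(\cS_k(\cA_k))$. If it returns $\pi$, rescale $\ell_k$ so that $\|\ell_k\|_\pi=1$. Let $h$ maximize $h(\ba_k)$ among affine functions with $\E_\pi h=0$ and $\|h\|_\pi=1$. If, for some $R\in[R_0,R_1]$, at least a fraction $R^{-2}$ of the points in $\cS_k(\cA_k)$ have $h\ge R$, choose one such $R$ and also list
\[
\big(k,\ \cP_k\cap\{h+L\ell_k\ge R\}\big).
\]
\end{enumerate}
Draw one entry $(k,\cA)$ of the list, with probability proportional to $1/|\cS_k(\cA)|$. Replace $\cP_k$ by $\cP_k\setminus\cA$.

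\item For each active pair, find an affine $g_{ij}=-g_{ji}$ with $\|\nabla g_{ij}\|_s=1$ such that $g_{ij}>t$ on $\cZ_i$ and $g_{ij}<-t$ on $\cZ_j$. It exists because the pair is not in conflict. Return the one-versus-one classifier $\hat f$, which predicts the active class $k$ with the most positive values $g_{kj}(\bx)$.
\end{enumerate}

The random choice in Step 2 is the one in Pitt's algorithm for weighted vertex cover \cite{Pitt}.

For an active class let $\cQ_k=\{g_{kj}>t\text{ for all active }j\ne k\}$, and for a retired class let $\cQ_k=\emptyset$. Every point within distance $t$ of $\cQ_k$ is classified as $k$. The {\em training loss} $\hat e$ of a run is the fraction of all $N$ indices with $\tilde\bx_n\notin\cQ_{\tilde y_n}$.

Every listed entry contains at least $m_0N$ surviving points, where $m_0\triangleq\tau^2/R_1^2$. Step 2 therefore ends within $1/m_0$ rounds, and the running time is polynomial in $N,p,K,1/\delta$ on every input. As is customary, we treat linear programs, eigenvalue problems and distances between polytopes as solved exactly.

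\section{Performance Guarantees}\label{s3}

We need one assumption.

\begin{ass}\label{ass}
Either (a) $\bx$ has a log-concave density, or (b) the conditional law of $\bx$ given $y=k$ has a log-concave density for every class $k$ of positive probability.
\end{ass}

Case (a) allows any dependence of $y$ on $\bx$, and includes the Gaussian design with softmax labels used in \cite{CP}. Case (b) includes Gaussian classes with arbitrary means and nonsingular covariances.

\begin{thm}\label{main}
There are a universal constant $C$ and a polynomial $N_0$ with the following property. Suppose Assumption \ref{ass} holds, and we observe an $\eta$-corrupted sample of size $N\ge N_0(p,K,1/\delta)$. For each $a\in\{\tau,2\tau,4\tau,\dots\}\cap(0,2]$, run {\rm Cut}$(\epsilon/a)$ independently $\lceil\log_2(2/\delta)\rceil$ times. Let $\hat f$ come from the run with the smallest $\hat e+a$. Then, with probability at least $1-\delta$,
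\[
\Risk_\epsilon(\hat f)\le C\,(\OPT_\epsilon+\eta)+\delta .
\]
\end{thm}

The same algorithm handles perturbations of a fixed size, with no loss in that size.

\begin{thm}\label{margin}
Under the same hypotheses, fix $t\ge0$. Run {\rm Cut}$(t)$ independently $\lceil\log_2(2/\delta)\rceil$ times, and let $\hat f$ come from the run with the smallest $\hat e$. Then, with probability at least $1-\delta$,
\[
\Err_t(\hat f)\le C\Big(\inf_{f\ \mathrm{linear}}\Err_t(f)+\eta\Big)+\delta .
\]
\end{thm}

\textbf{Remark:} The algorithm needs to know neither $\eta$ nor the optimal risk. With $\epsilon=\eta=0$, Theorem \ref{main} replaces the factor $\tilde O(K)$ of \cite{DKM} by a constant.

Up to the value of $C$, the form of the bound is the best possible. Consider two threshold rules on a uniform predictor that differ on a set of probability $\eta/2$. With high probability the adversary can make their samples identical, so an error of order $\eta$ is unavoidable. Moreover, $C=1$ is not attainable in polynomial time under a subexponential hardness assumption for learning with errors, even for $K=2$, Gaussian predictors and $\epsilon=\eta=0$ \cite{DKR}.

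\section{Conclusions}\label{s4}

Under log-concavity, multiclass classification can be made robust to outliers and to Wasserstein shifts in polynomial time, within a constant factor of the best linear classifier. The number of classes affects only the sample size and the running time. Our classifier uses one hyperplane per pair of classes rather than a single coefficient matrix, and it does not estimate class probabilities. The constants and polynomial degrees are large, and we have not tested the method numerically.

\appendix
\section*{Supplementary}

\section{Proof of Lemma \ref{caps}}

Choose $\bz_i\in\cZ_i$ and $\bz_j\in\cZ_j$ such that $\bv=\bz_i-\bz_j$ has $\|\bv\|_r\le2t$. Write $\avg_k$ for the average over $n\in\cS_k$. Maximize $\avg_i\lambda_n+\avg_j\lambda_n$ over $0\le\lambda_n\le1$, subject to
\[
\avg_i\lambda_n=\avg_j\lambda_n,\qquad \avg_i\lambda_n\tilde\bx_n=\avg_j\lambda_n(\tilde\bx_n+\bv).
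\]
The weights representing $\bz_i$ and $\bz_j$ are feasible with both averages equal to $\tau$, which gives (i). The constraints give $\ba_i-\ba_j=\bv$, hence (iii).

By linear programming duality, there is an affine $g$ such that the optimal $\lambda$ maximizes
\[
\avg_i\lambda_n\big(1-g(\tilde\bx_n)\big)+\avg_j\lambda_n\big(1+g(\tilde\bx_n+\bv)\big)
\]
over the box. If $g$ is nonconstant, (ii) holds with $\ell_i=1-g$ and $\ell_j=1+g(\cdot+\bv)$. If $g$ is constant, one of these two functions is positive, so all weights in one class equal 1. The first constraint then forces all weights to equal 1, and we take $\ell_i=\ell_j=1$. \qed

\section{Log-Concave Measures}

Restricting a log-concave density to a convex set preserves log-concavity. We use four known facts about a distribution $\nu$ with a log-concave density. Here $g\not\equiv0$ is affine and $v\ge0$.
\begin{enumerate}
\item[(L1)] $\nu(|g|\ge v\|g\|_\nu)\le Ce^{-cv}$ \cite{LV}.
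\item[(L2)] $\nu(|g|\le v\|g\|_\nu)\le Cv$ \cite{CW}.
\item[(L3)] $\nu(\alpha\cA+(1-\alpha)\cA')\ge\nu(\cA)^\alpha\nu(\cA')^{1-\alpha}$ for convex $\cA,\cA'$ and $\alpha\in(0,1)$ \cite{Pre}. This also holds for multiples of $\nu$.
\item[(L4)] If $\nu$ is isotropic (mean zero, identity covariance), then $\Var_\nu(\bx'\bU\bx)\le8\|\bU\|_F^2$ for symmetric $\bU$ \cite{Let}. As this result is recent, we include its proof in Section \ref{quad}.
\end{enumerate}

Fact (L2) has two consequences. First, there is a universal $c_1\in(0,1)$ such that
\begin{equation}\label{pos}
g\ge0\quad\nu\text{-a.s.}\quad\Longrightarrow\quad\E_\nu g\ge c_1\|g\|_\nu .
\end{equation}
Second, let $\nu'$ be $\nu$ conditioned on a set of probability at least $\beta$. Since $\nu(|g|\le c\beta\|g\|_\nu)\le\beta/2$,
\begin{equation}\label{comp}
\|g\|_\nu\le C\beta^{-1}\|g\|_{\nu'} .
\end{equation}

Put $\gamma=c_1/100$. Write $\pi\approx_\gamma\nu$ if $|\E_\pi g^2-\E_\nu g^2|\le\gamma\,\E_\nu g^2$ for all affine $g$. By polarization, this implies
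\begin{equation}\label{means}
|\E_\pi g-\E_\nu g|\le\gamma\|g\|_\nu\quad\text{for all affine }g.
\end{equation}

The next lemma is the reason for tilting in Step 2(b). The outliers we detect lie in a wedge $\{\ell\ge0,\ h\ge R\}$, whose deletion would destroy convexity. The lemma encloses the wedge in a halfspace of small measure, using only moments on $\{\ell\ge0\}$.

\begin{lem}\label{tilt}
There are universal constants $L,c_2,C_2>0$ with the following property. Let $\mu$ be a finite measure with a log-concave density, and let $\ell,h$ be affine with $\mu(\ell\ge0)>0$. Let $\nu$ be the normalized restriction of $\mu$ to $\{\ell\ge0\}$. If $1/2\le\|\ell\|_\nu\le2$ and $\|h\|_\nu\le2$, then
\[
\mu(h+L\ell\ge R)\le C_2e^{-c_2R}\,\mu(\ell\ge0)\qquad\text{for all }R\ge0 .
\]
\end{lem}

\begin{proof}
Scale $\mu$ so that $\mu(\ell\ge0)=1$. By (L2) and Chebyshev's inequality, there is a universal $b>0$ such that $\mathcal U=\{\ell\ge b,\ h\ge-4\}$ has measure at least $1/2$. By (L1), there are universal $C'\ge1$ and $c'>0$ with
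\[
\mu(\ell\ge0,\ h\ge v-4)\le C'e^{-c'v}\qquad(v\ge0).
\]
For an integer $n\ge1$, put $v_n=R+L(n-1)$ and $\mathcal V_n=\{\ell\ge-n,\ h\ge v_n\}$. These sets cover $\{\ell<0,\ h+L\ell\ge R\}$. With $\alpha=b/(b+n)$,
\[
\alpha\mathcal V_n+(1-\alpha)\,\mathcal U\subseteq\{\ell\ge0,\ h\ge\alpha v_n-4\}.
\]
So (L3) gives $\mu(\mathcal V_n)^\alpha\le2C'e^{-c'\alpha v_n}$, that is,
\[
\mu(\mathcal V_n)\le(2C')^{1+n/b}\,e^{-c'L(n-1)}\,e^{-c'R}.
\]
Choose $L$ with $e^{c'L}\ge2(2C')^{1/b}$. The sum over $n$ is then at most $Ce^{-c'R}$. For the part in $\{\ell\ge0\}$, apply (L1) to $h+L\ell$, whose norm under $\nu$ is at most $2+2L$.
\end{proof}

We now fix the constants, in this order. Take $L$ from Lemma \ref{tilt}. Take $R_0\ge40/c_1$ so large that
\begin{equation}\label{R0}
C_2e^{-c_2R}\le1/(8R^2)\qquad\text{for all }R\ge R_0.
\end{equation}
Let $\theta\in(0,1/300]$ be a sufficiently small universal constant. Finally, take $C_0\ge R_0$ sufficiently large and $c_0$ sufficiently small.

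\section{The Reference Sample}\label{ref}

Fix $t\ge0$ and a linear classifier $f^*$. Define
\[
\cD_k=\{\bx:\ f^*(\bx+\bv)=k\text{ whenever }\|\bv\|_r\le t\}.
\]
These sets are convex. Points in different ones are more than $2t$ apart, since otherwise their midpoint would receive two labels.

Define a reference label $y^*\in\{0,1,\dots,K\}$ as follows. In case (a) of Assumption \ref{ass}, put $y^*=k$ if $\bx\in\cD_k$. In case (b), put $y^*=y$ if $\bx\in\cD_y$. Otherwise put $y^*=0$. In both cases $\PP(y^*\ne y)=\Err_t(f^*)$. Moreover, the measure
\[
\mu_k(\cA)\triangleq\PP(y^*=k,\ \bx\in\cA)
\]
is either zero or has a log-concave density that vanishes outside $\cD_k$. Let $\bar\mu_k$ be its normalization, and let $\cG_k(\cA)=\{n:y_n^*=k,\ \bx_n\in\cA\}$.

Call a set {\em admissible} if it is an intersection of at most $F=2p+\lceil1/m_0\rceil+1$ open or closed halfspaces. Every set formed in Steps 1 and 2 is admissible.

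\begin{lem}\label{event}
For a suitable polynomial $N_0\ge p/(\theta\tau^2)$ and all $N\ge N_0$, the uncorrupted sample has the following properties with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(E1)] No hyperplane contains more than $p$ of the points $\bx_n$.
\item[(E2)] $\big||\cG_k(\cA)|/N-\mu_k(\cA)\big|\le m_0/4$ for all $k$ and all admissible $\cA$.
\item[(E3)] Let $\cA$ be admissible with $\mu_k(\cA)\ge\tau^2/2$. Let $\nu$ be $\bar\mu_k$ conditioned on $\cA$, and let $\sigma$ be uniform on $\{\bx_n:n\in\cG_k(\cA)\}$. Then $\sigma\approx_{\gamma/4}\nu$, and for all symmetric $\bU$,
\[
\Var_\sigma(\bar\bx'\bU\bar\bx)\le20\,\|\bS_\sigma^{1/2}\bU\bS_\sigma^{1/2}\|_F^2 .
\]
\item[(E4)] At most $(\Err_t(f^*)+\tau)N$ indices have $y_n^*\ne y_n$.
\item[(E5)] For all $k$ and every intersection $\cQ$ of at most $K$ halfspaces, the frequency of $\{y=k,\ \bx\notin\cQ\}$ is within $\tau$ of its probability.
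\end{enumerate}
\end{lem}

\begin{proof}
Property (E1) holds almost surely, and (E4) follows from Hoeffding's inequality. For the rest, let $\E_N$ denote the sample average. For a class of sets of VC dimension $V$ and a square-integrable $\varphi$, \cite[Theorems 2.6.4 and 2.14.1]{VW} give
\begin{equation}\label{vc}
\E\sup_{\cA}\big|(\E_N-\E)\,\varphi\mathbf 1_{\cA}\big|\le C(\E\varphi^2)^{1/2}\sqrt{V/N}.
\end{equation}
Intersections of $m$ halfspaces have VC dimension at most $Cpm\log(2m)$. With Markov's inequality, this gives (E2) and (E5).

For (E3), take coordinates in which $\bar\mu_k$ is isotropic. Apply \eqref{vc} with $\varphi$ equal to $\mathbf 1\{y^*=k\}$ times a monomial of degree at most four. By (L1) and H\"older's inequality, $\E\varphi^2\le C$. With probability at least $1-\delta/8$, all these deviations are at most
\[
\xi=CK(p+1)^4\delta^{-1}\sqrt{pF\log(2F)/N}.
\]
For $\xi\le\tau^2/4$, dividing by the masses shows that each entry of $\E_\sigma\bar\bx^{\otimes4}-\E_\nu\bar\bx^{\otimes4}$ is at most $C\xi\tau^{-4}$ in absolute value.

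Now pass to coordinates in which $\nu$ is isotropic. By \eqref{comp}, this acts on $\bar\bx$ by a matrix of norm at most $C\tau^{-2}$. The error tensor then has Frobenius norm at most $C(p+1)^2\xi\tau^{-12}$. It includes the errors of all lower moments, because the first entry of $\bar\bx$ is 1.

In these coordinates $\bS_\nu$ is the identity. Splitting $\bar\bx'\bU\bar\bx$ into constant, linear and quadratic parts and using (L4) gives $\Var_\nu(\bar\bx'\bU\bar\bx)\le16\|\bU\|_F^2$. Hence (E3), which is invariant under affine changes of coordinates, holds once the error tensor has norm below $c/\sqrt{p+1}$. A polynomial $N$ suffices.
\end{proof}

From now on we fix a sample with these properties and any corruption of it. Call an index {\em bad} if $(\tilde\bx_n,\tilde y_n)\ne(\bx_n,y_n^*)$, and {\em good} otherwise. By (E4), the set $\cB$ of bad indices satisfies
\begin{equation}\label{bad}
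|\cB|\le(\Err_t(f^*)+\eta+\tau)N .
\end{equation}
Define the {\em contamination} of $(k,\cA)$ by
\[
d_k(\cA)=|\cS_k(\cA)\cap\cB|+|\cG_k(\cA)\cap\cB| .
\]
It counts both inserted and missing points. It is additive in $\cA$, and $\sum_kd_k(\R^p)\le2|\cB|$. Call $(k,\cA)$ {\em clean} if $d_k(\cA)\le\theta|\cS_k(\cA)|$. Call class $k$ clean if $(k,\R^p)$ is clean.

\section{Analysis of the Filter}

Let $(k,\cA)$ be clean, with $\cA$ admissible and $|\cS_k(\cA)|\ge\tau^2N$. Write $\cS=\cS_k(\cA)$ and $\cG=\cG_k(\cA)$. These two sets have the same good indices, so $(1-\theta)|\cS|\le|\cG|\le(1+\theta)|\cS|$. By (E2),
\begin{equation}\label{mass}
\tau^2/2\le\mu_k(\cA)\le2|\cS|/N .
\end{equation}
Thus (E3) applies, and we keep its notation $\nu,\sigma$. We will use the following observation twice.

\begin{enumerate}
\item[(W)] Suppose weights $\omega_n\in[0,1]$ on $\cS$ give the good indices a total weight of at least $(1-2\theta)|\cS|$. Then the normalized weighted distribution is within total variation distance $3\theta$ of $\sigma$.
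\end{enumerate}
Indeed, both distributions give each good index a mass of at least $\omega_n/((1+\theta)|\cS|)$.

\begin{lem}\label{filter}
For such $(k,\cA)$, {\rm Filter}$(\cS)$ returns a distribution $\pi\approx_\gamma\nu$.
\end{lem}

\begin{proof}
We show by induction that no more weight is removed from good indices than from bad ones. While this holds, (W) applies. Then $\pi$ and $\sigma$ both dominate $1-3\theta$ times a common distribution. Comparing each with it by the Cauchy--Schwarz inequality gives, for any function $q$,
\begin{equation}\label{tv}
|\E_\pi q-\E_\sigma q|\le\sqrt{6\theta}\,(\sd_\pi q+\sd_\sigma q).
\end{equation}
For affine $g$, (E3) with a rank-one $\bU$ gives $\E_\sigma g^4\le21\|g\|_\sigma^4$. Hence
\[
\E_\pi g^2\ge\E_\sigma g^2-(3\theta\,\E_\sigma g^4)^{1/2}\ge\tfrac12\E_\sigma g^2 .
\]
So $\bS_\sigma\preceq2\bS_\pi$, and the routine does not fail. By (E3), the function $q$ that it selects has $\Var_\sigma q\le80$.

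Suppose $V=\Var_\pi q>400$. Then \eqref{tv} gives
\[
\E_\sigma(q-\E_\pi q)^2\le80+12\theta(80+V)\le V/4 .
\]
Since $|\cG|\le2\sum_n\omega_n$,
\[
\sum_{n\text{ good}}\omega_n\rho_n\le|\cG|V/4\le\tfrac12\sum_n\omega_n\rho_n .
\]
The update removes weight in proportion to $\omega_n\rho_n$, so the induction continues.

At termination, $\sd_\pi(g^2)\le20\|g\|_\pi^2$ for every affine $g$, and the same bound holds for $\sigma$. Applying \eqref{tv} to $g^2$ gives
\[
\big|\|g\|_\pi^2-\|g\|_\sigma^2\big|\le20\sqrt{6\theta}\,\big(\|g\|_\pi^2+\|g\|_\sigma^2\big).
\]
For small $\theta$ we get $\pi\approx_{\gamma/4}\sigma$, and hence $\pi\approx_\gamma\nu$.
\end{proof}

\section{Every List Contains a Contaminated Entry}

\begin{lem}\label{key}
Consider a round of Step 2 in which classes $i$ and $j$ are both clean. Then some entry of the list is not clean.
\end{lem}

\begin{proof}
Assume that $(i,\cA_i)$ and $(j,\cA_j)$ are clean, since otherwise we are done. As $\|\ba_i-\ba_j\|_r\le2t$, we have $\ba_k\notin\cD_k$ for some $k\in\{i,j\}$. Fix this $k$ and use the notation of the previous section with $\cA=\cA_k$. Lemma \ref{caps} gives $|\cS|\ge\tau|\cS_k|\ge\tau^2N$. So the filter returns $\pi\approx_\gamma\nu$, and Step 2(b) computes a function $h$. We show that it lists an entry, and that this entry is not clean.

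\medskip\noindent{\em The weighted mean is displaced.} By convexity, there is a nonconstant affine $g$ with $g\ge0$ on $\cD_k$ and $g(\ba_k)\le0$. Scale it so that $\|g\|_\nu=1$. By \eqref{pos} and \eqref{means}, $\E_\pi g\ge c_1-\gamma$. Also $0<\sd_\pi g\le\sqrt{1+\gamma}$. The function $(\E_\pi g-g)/\sd_\pi g$ is a candidate for $h$, so
\begin{equation}\label{disp}
h(\ba_k)\ge c_1/2 .
\end{equation}

\noindent{\em The displacement comes from a heavy tail.} Let $\sigma_\lambda$ be the distribution on the points of $\cS$ proportional to $\lambda$. Its mean is $\ba_k$. By Lemma \ref{caps}(ii) and (E1), $\lambda_n=1$ for all but at most $p\le\theta|\cS|$ of the good indices in $\cS$. Thus $\sigma_\lambda$ is at most twice the uniform distribution on $\cS$. By (W),
\[
\sigma_\lambda=(\sigma-\alpha_-)+\alpha_+,
\]
where $\alpha_\pm$ are nonnegative measures of mass at most $3\theta$, and $\alpha_-\le\sigma$. Since $\E_\pi h=0$ and $\|h\|_\pi=1$, we have $\|h\|_\sigma\le2$ and, by \eqref{means}, $|\E_\sigma h|\le3\gamma$. Therefore
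\[
\E_{\sigma_\lambda}\min(h,R_0)\le\int h\,d(\sigma-\alpha_-)+3\theta R_0\le3\gamma+2\sqrt{3\theta}+3\theta R_0\le c_1/4
\]
for small $\theta$.

Suppose that, for every $R\ge R_0$, fewer than $|\cS|/R^2$ points of $\cS$ had $h\ge R$. Then
\[
\E_{\sigma_\lambda}(h-R_0)_+\le2\int_{R_0}^\infty R^{-2}\,dR\le c_1/20 .
\]
Adding the two bounds contradicts \eqref{disp}. Hence, for some $R\ge R_0$, at least $|\cS|/R^2$ points of $\cS$ have $h\ge R$.

\medskip\noindent{\em This $R$ is at most $R_1$.} Class $k$ is clean, so the distribution $\pi_0$ returned in Step 1 satisfies $\pi_0\approx_\gamma\bar\mu_k$. By \eqref{comp} and \eqref{mass}, $\|h\|_{\pi_0}\le C\tau^{-2}$. Expanding $h$ in the basis $1,e_1,\dots,e_p$ shows that, on $\cP_k$,
\[
|h|\le C\tau^{-2}\sqrt{1+2p^2/\tau}\le R_1,
\]
by the choice of $C_0$. Some surviving point has $h\ge R$, so $R\le R_1$. Step 2(b) therefore lists an entry $(k,\cA')$, where $\cA'=\cP_k\cap\{h+L\ell_k\ge R\}$ for some qualifying $R$.

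\medskip\noindent{\em The listed entry consists mostly of outliers.} Since $\ell_k\ge0$ on the points of $\cS$,
\[
|\cS_k(\cA')|\ge|\cS|/R^2\ge m_0N .
\]
Apply Lemma \ref{tilt} to the restriction of $\mu_k$ to the convex set $\cP_k$. Together with \eqref{R0}, (E2) and \eqref{mass}, it gives
\[
|\cG_k(\cA')|\le\frac{N\mu_k(\cA_k)}{8R^2}+\frac{m_0N}4\le\frac{|\cS|}{2R^2}\le\frac12|\cS_k(\cA')| .
\]
Every good index in $\cS_k(\cA')$ belongs to $\cG_k(\cA')$. So at least half of $\cS_k(\cA')$ is bad, and $(k,\cA')$ is not clean.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{margin}}

\begin{lem}\label{loss}
Over the random choices of {\rm Cut}$(t)$, we have $\E\hat e\le10|\cB|/(\theta N)+3K\tau$.
\end{lem}

\begin{proof}
A point counted by $\hat e$ either was deleted or violates a margin in Step 3. We bound each source of loss.

Retiring small classes deletes at most $K\tau N$ points.

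In Step 1, a class that is not clean loses at most all its points, which number less than $d_k(\R^p)/\theta$. For a clean class, Lemma \ref{filter} and (E3) give $\E_\sigma e_m^2\le2$. By Chebyshev's inequality, at most a fraction $\tau$ of $\cG_k(\R^p)$ falls outside $\cP_k$, so the class loses at most $d_k(\R^p)+\tau|\cG_k(\R^p)|$ points. In total, Step 1 deletes at most $2|\cB|/\theta+\tau N$ points.

For Step 2, define the {\em charge} of $(k,\cA)$ to be $d_k(\cA)$ if class $k$ is clean, and $\theta|\cS_k(\cA)|$ otherwise. The regions deleted from a given class are disjoint. Hence the charges of all deleted entries sum to at most $\sum_kd_k(\R^p)\le2|\cB|$.

Every list has an entry whose charge is at least $\theta$ times its number of points. This follows from Lemma \ref{key} if both classes are clean, and from the definition of the charge otherwise. Let the entries contain $n_1,\dots,n_m$ points, where $m\le4$, and put $Z=\sum_l1/n_l$. Conditionally on the past, the round deletes $m/Z$ points in expectation, and its expected charge is at least $\theta/Z$. Summing over the rounds, Step 2 deletes at most $8|\cB|/\theta$ points in expectation.

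In Step 3, fewer than $\tau|\cS_i|$ points of $\cS_i$ have $g_{ij}\le t$, since otherwise their mean would lie in $\cZ_i$. Summing over $i$ and $j$ gives at most $K\tau N$ points.
\end{proof}

By Markov's inequality and \eqref{bad}, with probability at least $1-\delta/2$, one of $\lceil\log_2(2/\delta)\rceil$ independent runs of Cut$(t)$ has
\begin{equation}\label{train}
\hat e\le C\big(\Err_t(f^*)+\eta+K\tau\big).
\end{equation}
By (E5), every run, with any margin $t'$, satisfies
\begin{equation}\label{test}
\Err_{t'}(\hat f)\le\PP(\bx\notin\cQ_y)\le\hat e+\eta+K\tau .
\end{equation}

\begin{proof}[Proof of Theorem \ref{margin}]
Choose a linear $f^*$ whose $\Err_t$ is within $\tau$ of the infimum. Combine Lemma \ref{event}, \eqref{train} and \eqref{test}, and recall that $K\tau=c_0\delta$ with $c_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose a linear $f^*$ with $\Risk_\epsilon(f^*)\le\OPT_\epsilon+\tau$. Let $a^*$ be the smallest grid value exceeding $\Risk_\epsilon(f^*)$, and put $t=\epsilon/a^*$. Then $a^*\le2\OPT_\epsilon+2\tau$.

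We claim that $\Err_t(f^*)<a^*$. Otherwise a mass $a^*$ could be moved by at most $t$ onto misclassified points. This would cost at most $a^*t=\epsilon$ and give $\Risk_\epsilon(f^*)\ge a^*$, a contradiction.

Apply Lemma \ref{event} and \eqref{train} to these nonrandom $f^*$ and $t$. With probability at least $1-\delta$, the selected run, with its own grid value $a$, has
\[
\hat e+a\le C(\OPT_\epsilon+\eta+K\tau).
\]
A transport plan of cost at most $\epsilon$ moves $\bx$ by more than $\epsilon/a$ with probability at most $a$. It changes $y$ with probability at most $\min(1,\epsilon/M)$. Hence
\[
\Risk_\epsilon(\hat f)\le\Err_{\epsilon/a}(\hat f)+a+\min(1,\epsilon/M).
\]
The last term is at most $\OPT_\epsilon$, because that much mass can be relabeled to contradict any classifier. Applying \eqref{test} completes the proof.
\end{proof}

\section{The Variance of Quadratic Forms}\label{quad}

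Fact (L4) and the argument below are due to Letwin \cite{Let}.

By continuity, assume that $\bU$ is invertible. Put $\bz=|\bU|^{1/2}\bx$ and $\bJ=\operatorname{sign}(\bU)$, which is symmetric and orthogonal. It suffices to prove $\Var(\bz'\bJ\bz)\le8\|\operatorname{Cov}\bz\|_F^2$ for centered log-concave $\bz$. By smoothing, truncating and recentering, we may assume that $\bz$ has density $e^{-V}$ on a ball, with $V$ convex and smooth up to the boundary.

By \cite{Kla}, there is a smooth convex $\psi$ such that $\nabla\psi$ maps the probability density $e^{-\psi}$ to the law of $\bz$, and $\bH=\nabla^2\psi$ is bounded and positive definite. Expectations below are under $e^{-\psi}$, with $\bz=\nabla\psi$. Integration by parts gives
\begin{equation}\label{stein}
\E[\bz\,g(\bz)]=\E[\bH\nabla g(\bz)]
\end{equation}
for smooth $g$. In particular, $\E\bH=\operatorname{Cov}\bz$.

The operator $\mathsf Lf=\tr(\bH^{-1}\nabla^2f)-\nabla V(\bz)'\nabla f$ is symmetric for $e^{-\psi}$, with energy density $\Gamma(f)=\nabla f'\bH^{-1}\nabla f$. Differentiating the change-of-variables identity $\log\det\bH=V(\nabla\psi)-\psi$ twice gives
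\[
\mathsf L\bH=-\bH+\bQ+\bH\,\nabla^2V(\bz)\,\bH,\qquad Q_{ab}=\tr(\bH^{-1}\partial_a\bH\,\bH^{-1}\partial_b\bH).
\]
Put $\Phi=\|\bH\|_F^2$ and $D=\sum_{a,b}\Gamma(H_{ab})$. At a given point, rotate the coordinates so that $\bH$ is diagonal with entries $h_a$. Symmetrizing in $a$ and $b$ gives
\[
\tr(\bH\bQ)=\sum_{a,b,c}\frac{h_a\,\psi_{abc}^2}{h_bh_c}\ge\sum_{a,b,c}\frac{\psi_{abc}^2}{h_c}=D .
\]
Therefore $\frac12\mathsf L\Phi=\tr(\bH\,\mathsf L\bH)+D\ge-\Phi+2D$.

Integrate this against $\chi_m=\chi(\psi/m)$, where $\chi$ is smooth and nonincreasing, equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$. The function $\mathsf L\psi=p-\nabla V(\bz)'\bz$ is bounded, so
\[
\E[\mathbf 1_{\psi<2m}\Gamma(\psi)]=\E[(2m-\psi)_+\,\mathsf L\psi]=O(m).
\]
Hence $\E|\mathsf L\chi_m|=O(1/m)$. As $\Phi$ is bounded, $\E[\chi_m\mathsf L\Phi]=\E[\Phi\,\mathsf L\chi_m]\to0$, and we obtain $2\E D\le\E\Phi$.

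The Brascamp--Lieb inequality $\Var f\le\E\Gamma(f)$ \cite{BL}, applied to each $H_{ab}$, gives $\E\Phi-\|\E\bH\|_F^2\le\E D$. Thus $\E\Phi\le2\|\operatorname{Cov}\bz\|_F^2$.

Finally, \cite{BK} shows that, for log-concave $\bz$ and smooth $f$ with $\E\nabla f(\bz)=\mathbf 0$,
\[
\Var f(\bz)\le\sum_a\ \sup\big\{(\E[\partial_af(\bz)\,g(\bz)])^2:\ \E\|\nabla g(\bz)\|_2^2\le1\big\}.
\]
For $f(\bz)=\bz'\bJ\bz$, identity \eqref{stein} and the Cauchy--Schwarz inequality bound the right side by $4\E\|\bJ\bH\|_F^2=4\E\Phi$. This proves (L4). \qed

\end{document}
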